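# One Short Segment: The Price of an Exact Deadlock Guard on One-Way FIFO Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every FIFO segment of a floor holds at least two vehicles, one walk along the waiting vehicles decides whether the floor can still be emptied. We show that this guarantee does not survive a single exception. With fixed routes, the question is NP-complete on a one-way grid in which one segment holds one vehicle, all others hold two, and no route turns more than once. We also determine the cost of the exception. If the short segment has at most two feeders and will be entered $q$ more times, the question takes $2^q$ times polynomial time. Under the Strong Exponential Time Hypothesis the base 2 is optimal, already on grids with two turns per route. With two short segments and two turns per route, the question is NP-complete even for $q=4$.

## I. Introduction

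A deadlock guard for automated guided vehicles (AGVs) should refuse a move only when the floor could not be emptied after it. Call such a guard *exact*. Lin, Nguyen, Zhang and Kawahara [1] prove that the guard of OpenRing is exact when every segment stores $B\ge2$ AGVs. They also show that it fails when $B=1$.

Between these cases lies a floor on which two crossings stand too close together, so that one segment holds only one AGV. The defect is confined to one place, and one might hope to repair the guard with a deeper look-ahead there. We ask three questions.

- (Q1) Does a floor with one short segment have a fast exact guard?
- (Q2) What determines the cost of exactness on such a floor?
- (Q3) What changes with a second short segment?

Our answers concern fixed routes in the FIFO model of [1].

- **One segment is enough (Q1).** Deciding whether the floor can be emptied is NP-complete on a one-way grid with one short segment and at most one turn per route. Unless P = NP, these floors have no polynomial-time exact guard.
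- **A factor of two per passage (Q2).** If the short segment has at most two feeders, only the choice between them needs a search. For $q$ remaining passages this takes $2^q$ times quadratic time. Under the Strong Exponential Time Hypothesis (SETH), no smaller base is possible, even on grids with two turns per route.
- **No such bound for two segments (Q3).** With two short segments and two turns per route, four passages in total make the problem NP-complete.

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V gives the algorithm, and Section VI builds the hard floors. The Appendix contains the proofs.

## II. Related Work

*Easy cases.* For buffers that any item may leave, deadlock prediction is polynomial when all capacities are at least two [2], [3]. Certain restrictions on the routes also make it easy [4]. Oriolo and Russo Russo [5] obtain a sufficient condition for mixed capacities by letting items cross one-place buffers without stopping. Our Lemma 3 is a FIFO form of their idea.

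*Hard cases.* Arbib, Italiano and Panconesi [6] prove hardness on grids of one-place buffers. Abrahamsen et al. [7] prove it on grids with one turn per path. There, every vertex holds one robot and edges may be used in both directions. Their one-way variant uses robots that remain at their targets. We know of no earlier hardness result for this problem with a bounded number of one-place resources.

| Result | One-place resources | Complexity |
|---|---|---|
| [1]–[3] | none | polynomial |
| [6], [7], on grids | all | NP-complete |
| Theorems 1 and 2 | one, with two feeders | NP-complete; $2^q$ is optimal under SETH |
| Theorem 3 | two | NP-complete at $q=4$ |

*Borrowed tools.* Lemma 2 is the alternative-move argument of [1]. The deadlock that ends our first construction is that of [1, Prop. 2(d)], a second-level deadlock in the sense of [8]. Carrying a free place around successive cycles resembles Wilson's cycle popping [9], but here the order of the cycles affects the outcome. The SETH bound uses Knuth's balancing trick [10].

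## III. Problem Formulation

### A. Floor and states

A floor is a directed graph whose nodes are crossings and whose edges are entry, internal and exit segments. Each internal segment is a FIFO queue with a given number of places. It is *short* if it has one place and *long* otherwise. Entry and exit segments are never full. No move enters an entry segment, and an AGV disappears on entering an exit segment. The *feeders* of a segment are the other segments that end where it begins.

A state $z$ lists every queue and the remaining route of every AGV. Routes are fixed, and no segment follows itself on a route. A nonempty segment $s$ *wishes* the next segment $\mathrm{nx}(s)$ on the route of its head. The move $s\to\mathrm{nx}(s)$ is possible if its target is not full. Moves are made one at a time.

The *chain* from $s$ is $s,\mathrm{nx}(s),\mathrm{nx}(\mathrm{nx}(s)),\dots$. A *full wait cycle* is a cycle of full segments, each wishing the next. As in [1], a state is *safe* if it has no such cycle, and *clearable* if some sequence of moves empties the floor.

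A full wait cycle never dissolves. Hence any state that leads to a safe state is itself safe. If all internal segments have $B\ge2$ places, every safe state is clearable [1, Thm. 2(i)].

In a *one-way grid*, rows run alternately east and west, and columns alternately north and south. Each of these aisles begins with an entry segment and ends with an exit segment.

### B. Problem statement

CLEARING asks whether a given state is clearable. A guard is *exact* if, in every clearable state, it admits precisely the moves that lead to clearable states.

Let $|z|$ be the number of segments plus the total length of the remaining routes. Every run has at most $|z|$ moves, so CLEARING is in NP. Let $q$ be the number of entries into short segments that the routes still require.

SETH [11] asserts that for every $\varepsilon\in(0,1)$ there is a $k$ such that $k$-SAT on $n$ variables has no $O((2-\varepsilon)^n)$ algorithm.

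## IV. The Price of Exactness

Fix any $B\ge2$.

**Theorem 1 (One short segment).** CLEARING is NP-complete on one-way grids with one short segment, $B$ places in every other internal segment, and at most one turn per route.

**Corollary 1 (No fast exact guard).** Unless P = NP, these floors and routes have no polynomial-time exact guard, even for runs that begin with all AGVs on entry segments.

**Theorem 2 (Cost per passage).**

1. On any floor whose only short segment has at most two feeders, CLEARING can be decided in time $O(2^q|z|^2)$.
2. Under SETH, there is no $\varepsilon\in(0,1)$ for which it can be decided in time $(2-\varepsilon)^q|z|^{O(1)}$. This holds on the grids of Theorem 1 with at most two turns per route.

An exact guard is therefore cheap while few AGVs are routed through the short segment. The same test can check a proposed route change. A second short segment removes this remedy.

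**Theorem 3 (Two short segments).** CLEARING is NP-complete on one-way grids with two short segments, $B$ places in every other internal segment, at most two turns per route, and $q=4$.

## V. The Guard for One Short Segment

Let $b$ be the only short segment. We assume it has exactly two feeders, adding unused entry segments if it has fewer.

A *rest state* is a safe state with $b$ empty. It is *open* if some feeder of $b$ is not full, or if no feeder wishes $b$. For a feeder $u$ that wishes $b$, let $z^u$ be the state after $u\to b$.

A *trail* from a state with $b$ full is a sequence of moves
$$s_1\to s_0,\quad s_2\to s_1,\quad\dots,\quad s_t\to s_{t-1}$$
such that each source is full just before its move, only the last source is $b$, and the final state is safe. Segments may repeat. A trail carries one free place from $s_0$ to $b$ and leaves all other occupancies unchanged.

**Proposition 1 (Only the choice at $b$ matters).**

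1. Every open rest state is clearable.
2. Every safe state with $b$ full has a trail, computable in time $O(|z|^2)$. For *every* trail, the initial state is clearable if and only if the final state is.
3. A rest state $z$ that is not open is clearable if and only if $z^u$ is clearable for some feeder $u$ that wishes $b$.

This gives the following test.

> **Algorithm 1.**
> 1. If $z$ is not safe, return *no*.
> 2. If $b$ is full, execute any trail.
> 3. If the state is open, return *yes*.
> 4. Recurse on $z^u$ for each feeder $u$ that wishes $b$. Return *yes* if some call does, and *no* otherwise.

## VI. A Formula on the Floor

The lower bounds use FIFO queues as memory. When two rows touch a ring, the order in which they advance determines the order of the AGVs in one segment of the ring. The head of that segment later directs a chain one way or the other.

### A. Conventions

All long segments start full, and all entry segments start empty. An AGV drives straight unless a rule makes it turn.

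For crossing aisles $U$ and $V$, number the AGVs initially on $U$ upstream of $V$ by $1,2,\dots$, starting at the crossing. The rule $U\to V:I$ makes those with numbers in $I$ turn into $V$.

The constructions have a parameter $m\ge1$. Named parallel aisles are at least $m+2$ segments apart unless declared adjacent. Unnamed aisles fill the gaps so that directions alternate. With this spacing, no AGV is named by two of the rules below. Also, an AGV that joins an aisle at an earlier, nonadjacent named crossing queues behind the AGVs named by a rule.

### B. Switches

A *program* has nodes $1,\dots,r$. Node $k$ has a pair $(i_k,j_k)\in\{1,\dots,m\}^2$, an *early* successor and a *late* successor. Each successor is a higher node, *accept* or *reject*. Given a label early or late for each node, the program starts at node 1 and follows the labels.

The *field* of the program has these aisles.

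- Rows, from south to north: $X_1,\dots,X_m$ (eastbound), $Y_1,\dots,Y_m$ (westbound), $T_1,\dots,T_r$ (eastbound), and $R$ (westbound).
- Columns, from west to east: a triple $S_k,N_k,N'_k$ for each $k=1,\dots,r$. Column $S_k$ runs south and the other two run north. Columns $S_k$ and $N_k$ are adjacent.

For switch $k$, write $X=X_{i_k}$ and $Y=Y_{j_k}$. Let $x_k$ and $y_k$ be their segments between $S_k$ and $N_k$. Together with the two columns they form a directed ring $Q_k$.

```
           S_k       N_k        N'_k
            |         ^          ^
            v         |          |
  Y  <------+---y_k---+----------+------
            |         |          |
            |   Q_k   |          |
            |         |          |
  X  -------+---x_k---+----------+----->
```

The rules of switch $k$ are as follows.

| Turn | AGVs |
|---|---|
| $X\to N_k$ | $2,\dots,B+1$ |
| $N_k\to Y$ | $1,\dots,B-1$ |
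| $Y\to S_k$ | $2,\dots,B$ |
| $S_k\to X$ | $1,\dots,B$ |
| $X\to N'_k$ | $2$ |
| $T_k\to S_k$ | $1$ |
| $N_k\to$ row of the early successor | $1$ |
| $N'_k\to$ row of the late successor | $1$ |

The row of node $k$ is $T_k$, and the row of *reject* is $R$. For *accept* the rule is omitted, so the column leads to an exit.

To *advance* a path of full segments toward a free place is to move each head one step along it, from front to back. A *sweep* advances a stretch of a row $X_i$ or $Y_j$ that extends past all switch columns on both sides, with one addition. Suppose the original head has just left $x_k$ or $y_k$, and the other row of switch $k$ has already been swept. Then the free place is carried backwards around $Q_k$ for $B-1$ laps before the sweep continues.

**Lemma 1 (The field records the order).** Sweep the rows $X_1,\dots,X_m,Y_1,\dots,Y_m$ once each, one after another in any order. Make no other moves in the switches or on the rows $T_k$ and $R$. Label node $k$ early if $X_{i_k}$ is swept before $Y_{j_k}$, and late otherwise.

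Every move of the sweeps is possible and has a full source. Afterwards no turn $N_k\to Y_{j_k}$ remains. The chain entering along $T_1$ runs through full segments. It reaches an exit if the program accepts, and leaves westward along $R$ if it rejects.

### C. One short segment

Extend the field to the following layout, with $D$ and $C'$ adjacent.

- Columns, from west to east: $W$ (south), $D$ (north), $C'$ (south), $G$ (north), the switch columns, $C$ (south), $D'$ (north).
- Rows, from south to north: $E$ (east), $H$ (west), $X_1,\dots,X_{m+1}$ (east), $Y_1,\dots,Y_{m+1}$ (west), $T_1,\dots,T_r$ (east), $R$ (west).

The short segment $b$ lies on $H$ between $C'$ and $D$, and starts empty. Its feeders are $u$ on $H$ and $u'$ on $C'$. Add these rules.

| Turns | AGVs |
|---|---|
| $C\to H$, $H\to D$ | $1,\dots,m+1$ |
| $C'\to H$, $H\to W$, $W\to E$, $E\to D'$ | $1,\dots,m+1$ |
| $D\to X_i$, $D'\to Y_i$ for $i\le m+1$ | $1$ |
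| $X_i\to C$, $Y_i\to C'$ for $i\le m$ | $1$ |
| $X_{m+1}\to G$, $G\to Y_m$, $Y_m\to D$, $D\to T_1$ | $1$ |
| $Y_{m+1}\to C$, $R\to C'$ | $1$ |

For $i,j\le m$ these rules produce the loops
$$\alpha_i:\ b,D,X_i,C,H,b,\qquad \beta_j:\ b,H,W,E,D',Y_j,C',b.$$
An $\alpha$-loop and a $\beta$-loop share only the segment $b$.

A *schedule* is a word with $m$ letters $\alpha$ and $m$ letters $\beta$. It labels node $k$ early if its $i_k$-th $\alpha$ precedes its $j_k$-th $\beta$, and late otherwise.

**Proposition 2 (Clearing runs the program).** This state is clearable if and only if the program accepts some schedule.

The loops must take turns using the one free place. The field records their order, and the program then decides whether the traffic through $b$ has a way out.

## VII. Discussion

*Which conditions are needed.* Theorem 1 uses the least possible numbers of short segments, turns and feeders, unless P = NP. Without a short segment, [1] applies. Without turns, each aisle drains on its own. If $b$ has one feeder, every rest state is open, so every safe state is clearable by Proposition 1.

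*Where the results stop.* The lower bounds concern exact guards in the worst case, and our hard floors are saturated. A conservative guard can still be fast by treating $b$ as part of a crossing, as in Lemma 3. The switches rely on FIFO order, so we make no claim for buffers that any item may leave. The best exponential base for one-turn routes remains open.

## VIII. Conclusion

Unless P = NP, the exact polynomial-time guard of [1] cannot be extended even to grids with one short segment. If that segment has two feeders, exactness costs a factor of two per remaining passage, which is optimal under SETH. With two short segments, a constant number of passages is already hard.

## Appendix: Proofs

### A. The guard for one short segment

**Lemma 2 (Alternative move, after [1]).** Suppose a move $s\to h$ into a long segment creates a full wait cycle from a safe state. The cycle contains $h$ and avoids $s$. If $p$ precedes $h$ on it, the move $p\to h$ can be made instead and gives a safe state. This also holds when a segment may follow itself, with loops counted as cycles.

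*Proof.* After a move, its source is not full and only its target can have become full. So a new full wait cycle contains the target and avoids the source.

Since $h$ is long and becomes full, it was nonempty, and the arrival does not change its head. The wishes along the cycle were therefore present before the move. After $p\to h$, the chain from $h$ reaches $p$, which is not full. This includes the case $p=h$, where the occupancy is unchanged. Hence no full wait cycle forms. ∎

**Lemma 3 (Skipping $b$).** A rest state in which no full segment wishes $b$ is clearable.

*Proof.* Delete $b$ from all routes, allowing a segment to follow itself. No full segment changes its wish, so the reduced state is safe.

A nonempty safe state has a possible move, since otherwise a chain would run through full segments into a cycle. By Lemma 2, some move keeps the reduced state safe. Repeating this empties it. On the original floor, execute each move that skips $b$ as two consecutive moves through the empty segment $b$. ∎

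**Lemma 4 (Trails exist).** Every safe state with $b$ full has a trail, computable in time $O(|z|^2)$.

*Proof.* By safety, the chain from $b$ has a first segment $h$ that is not full. Let $s$ precede it. If $s\to h$ gives a safe state, make that move.

Otherwise make the move $p\to h$ of Lemma 2. Its cycle avoids $s$, so it avoids the whole chain from $b$ to $s$. After the move, the chain from $b$ passes through $h$, which is now full, and continues along that cycle to $p$.

In both cases the source was full. It is either $b$, or it is now the first segment with room on the chain from $b$. Repeat until the source is $b$. There are at most $|z|$ moves, and each is found in time $O(|z|)$. ∎

Two states *agree on* a set of segments if they have the same queues there, including remaining routes. A set $A$ of internal segments is a *trap of $z$ at $h$* if:

- (T1) every segment of $A\setminus\{h\}$ is full and wishes a segment of $A\cup\{h\}$;
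- (T2) no state that agrees with $z$ on $A$ is clearable.

The segment $h$ need not belong to $A$.

**Lemma 5 (Traps pass backwards).** Let a move $s\to h$, with $s$ full and $h\ne b$, take $z$ to a safe state $z'$. If $A'$ is a trap of $z'$ at $s$, then $A=A'\cup\{s\}$ is a trap of $z$ at $h$.

*Proof.* In $z$, the segment $s$ is full and wishes $h$. The other segments of $A\setminus\{h\}$ are unchanged by the move, so they are full and wish segments of $A$. This proves (T1).

Suppose a state agreeing with $z$ on $A$ has a clearing sequence. Consider its first move into or out of $A$, which exists because $s$ is nonempty. We show that this move is $s\to h$. Its result then agrees with $z'$ on $A'$, contradicting (T2) for $A'$.

If $h\notin A$, all of $A$ is full and only $s$ wishes a segment outside $A$. So the move is $s\to h$.

If $h\in A$, then $h$ is full in $z'$ and wishes another segment of $A$. As $h$ is long, it has the same wish in $z$. Thus all wishes of $A$ stay in $A$, and only $h$ has room, with one free place. The move must enter $h$.

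In $z$, the chain from $h$ runs into a cycle within $A$. This cycle contains $s$, since otherwise it would be a full wait cycle of $z'$. So it also contains $h$, with predecessor $s$. An arrival in $h$ from any other segment would come from outside the cycle and fill it. A clearing sequence cannot do this, so the move is $s\to h$. ∎

*Proof of Proposition 1.* For part 1, use induction on the number of remaining moves. If no full segment wishes $b$, apply Lemma 3. Otherwise one feeder $u$ is full and wishes $b$, and the other is not full. In $z^u$ neither feeder is full, so $z^u$ is safe. A trail raises the occupancy of at most one feeder. It therefore ends in an open rest state, which is clearable by induction.

For the other parts we prove the following claim.

*Let $z$ be a rest state that is not open, and suppose no $z^u$ is clearable. Then $z$ has a trap at $b$ that contains both feeders.*

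By part 1, every unclearable rest state satisfies this hypothesis. We again use induction on the number of remaining moves. For each feeder $u$ that wishes $b$, we find a trap $A_u$ of $z^u$ at $u$.

- If $z^u$ is not safe, let $A_u$ be a full wait cycle.
- If $z^u$ is safe, take a trail from it. It ends in an unclearable rest state, which by induction has a trap at $b$ containing both feeders. In particular, $u$ is full again, so the trail has $s_0=u$. Applying Lemma 5 backwards along the trail gives a trap $A_u$ at $u$ that contains both feeders.

Put $A=\{b\}\cup\bigcup_u(A_u\cup\{u\})$. If both feeders wish $b$, both lie in $A$. If only $u$ does, then no full segment wishes $b$ in $z^u$. So $z^u$ is safe, and again both feeders lie in $A$.

Condition (T1) holds for the feeders that wish $b$. Every other segment of $A\setminus\{b\}$ inherits it from some $A_u$.

For (T2), take a state agreeing with $z$ on $A$. By (T1), and since $b$ is empty, the first move into or out of $A$ must enter $b$. Both feeders lie in $A$, so this is one of the moves $u\to b$ above. Its result agrees with $z^u$ on $A_u$ and is not clearable. This proves the claim, and with it part 3.

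For part 2, Lemma 4 gives a trail. If any trail ends in an unclearable state, that state has a trap at $b$. Lemma 5 carries the trap back to the initial state, which is therefore unclearable. The converse is immediate. ∎

*Proof of Theorem 2, part 1.* Algorithm 1 is correct by Proposition 1. Each recursive call uses one entry into $b$, and each call has at most two children. There are fewer than $2^{q+1}$ calls, each costing $O(|z|^2)$. ∎

### B. Switches

*Proof of Lemma 1.* Distinct rings share no segment. The ring $Q_k$ shares only $x_k$ and $y_k$ with the rows, and it does not move before both have lost their original heads. Thus each row is untouched until its sweep, and its original heads all go straight at their next crossing.

During lap $t\le B-1$ of $Q_k$, the AGVs leaving $x_k$ and $y_k$ have number $t+1$. Those leaving the two columns have number $t$. All four turn along the ring by the rules, and the other moving heads go straight. So all moves are possible. They carry a single free place backwards, so every source is full. The laps use up the turns $N_k\to Y_{j_k}$.

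In total $x_k$ loses its $B$ original AGVs. Its final head is therefore its first arrival.

- If $k$ is early, this is AGV $B+1$ of the row, which wishes $N_k$.
- If $k$ is late, it is AGV 1 of $S_k$, which has made its turn and goes straight.

Now follow the chain along $T_k$. It turns down $S_k$. At row $X_{i_k}$ the head is AGV $B$, so the chain enters $x_k$.

In the early case the chain climbs $N_k$ and passes $Y_{j_k}$, where AGV $B$ goes straight. In the late case it continues east to $N'_k$, where AGV 2 is now the head and turns north. In both cases it reaches the row of the appropriate successor, or an exit for *accept*. Higher nodes lie farther east, so the argument repeats until the program stops. ∎

### C. One short segment

*Proof of Proposition 2.* The $i$-th *$\alpha$-round* makes the move $u\to b$ and then advances the rest of $\alpha_i$, sweeping $X_i$ on the way. It ends with the move out of $b$. The $j$-th *$\beta$-round* does the same with $u'$, $\beta_j$ and $Y_j$.

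*Step 1: every schedule can be executed.* Suppose $i<m$ $\alpha$-rounds have been made. At the turns $C\to H$ and $H\to D$, AGV $i+1$ is next. On $D$, the AGVs bound for $X_1,\dots,X_i$ have gone, and the one bound for $X_{i+1}$ still heads its segment. Row $X_{i+1}$ is untouched. Hence the heads follow $\alpha_{i+1}$, and Lemma 1 supplies the sweep. The same reasoning applies to the $\beta$-loops.

For a prefix $w$ of a schedule, let $z_w$ be the resulting state. In it $b$ is empty and all long segments are full. Both feeders wish $b$, since each has sent at most $m$ of its $m+1$ named AGVs.

*Step 2: the final chains.* Three facts follow from the rules.

- (a) After $m$ $\beta$-rounds, the move $u'\to b$ closes the full wait cycle along $b,H,W,E,D',Y_{m+1},C,H,b$.
- (b) After $m$ $\alpha$-rounds and fewer than $m$ $\beta$-rounds, the move $u\to b$ closes the full wait cycle along $b,D,X_{m+1},G,Y_m,C',b$.
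- (c) After a complete schedule, the AGV turning from $Y_m$ into $C'$ has gone. The chain in (b) instead continues along $Y_m$ to $D$, and then to $T_1$. By Lemma 1 it reaches an exit if the program accepts. Otherwise it returns to $b$ through $R$, $C'$ and $u'$.

*Step 3: all $z_w$ are safe.* It suffices to consider complete schedules. Every directed cycle of a grid turns into a westbound row. The remaining turns of this kind are $C\to H$, $C'\to H$, $D'\to Y_{m+1}$, $G\to Y_m$, and those into $R$. From each, the chain reaches an exit or the empty segment $b$. So there is no full wait cycle.

Each $z_w$ is thus a rest state that is not open, and each round is an entry into $b$ followed by a trail.

*Step 4: clearing.* Let $w$ be a proper prefix of a schedule. By Proposition 1 and facts (a) and (b), $z_w$ is clearable exactly when some next round leads to a clearable state.

Let $w$ be complete. If the program rejects, both entries into $b$ close a full wait cycle, so $z_w$ is not clearable by Proposition 1. If it accepts, make the move $u\to b$ and advance the chain from $b$ to the exit. Now $b$ is empty and $u$ is not full. From each remaining turn into a westbound row, the chain reaches $b$ or $u$. So this is an open rest state, and it is clearable.

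Backward induction on the length of $w$ finishes the proof. ∎

*Proof of Theorem 1.* Let $\varphi$ be a CNF formula with at least one clause and no empty clause. Add a variable if needed so that it has $2m$ variables. Read a schedule $w$ as a bit string, with $\alpha=1$ and $\beta=0$.

A program can read any given letter of $w$ with at most $m^2$ nodes, by tracking the counts $(i,j)$ of the letters before it. If $i,j<m$, the next letter is $\alpha$ exactly when a node with pair $(i+1,j+1)$ is early. If one count equals $m$, the next letter is forced.

Use a fresh copy of this reader for each literal occurrence. For each $p=0,\dots,2m$, this gives a program that evaluates $\varphi$ on $w$ with its first $p$ bits flipped. Run these programs in sequence and accept if any of them does. The result is acyclic and has polynomial size. Number its nodes in topological order.

If the program accepts a schedule, $\varphi$ is satisfiable. Conversely, take a satisfying assignment with $a$ ones. Flipping its bits one by one changes the number of ones from $a$ to $2m-a$ in unit steps. Some prefix flip therefore gives exactly $m$ ones [10], and this schedule is accepted.

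Proposition 2 completes the reduction. The grid has polynomial size, and every AGV turns at most once. ∎

*Proof of Corollary 1.* Let $z$ be the constructed state. Extend each route straight backwards to the entry of its aisle, and queue the AGVs there in their order on the aisle. This state is clearable, one AGV at a time.

Drive the AGVs straight to their positions in $z$, the farthest first on each aisle. If $z$ is clearable, so is every state of this run. If not, some move of the run leads from a clearable to an unclearable state. An exact guard therefore admits the whole run if and only if $\varphi$ is satisfiable. ∎

*Proof of Theorem 2, part 2.* Keep the routes of the $2m+2$ AGVs named by $H\to D$ and $C'\to H$. Let every other AGV that would enter $b$ turn south into $C'$ just before it and drive to the exit. Each route now has at most two turns.

No diverted AGV leaves $u$ during a round or heads $u$ in a state $z_w$. So the proof of Proposition 2 is unchanged. A formula on $n$ variables gives $q=2m+2\le n+3$. The excluded algorithm would solve CNF satisfiability in $(2-\varepsilon)^n$ times polynomial time, contradicting SETH. ∎

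### D. Two short segments

*Proof of Theorem 3.* We reduce from satisfiability with each clause entirely positive or entirely negative. Any CNF formula can be put in this form: replace each literal $\neg a$ by a new variable $a'$, and add the clauses $a\lor a'$ and $\neg a\lor\neg a'$.

*The program.* Let there be $m$ variables. Use one node per literal occurrence, clause by clause, with the negative clauses first. An occurrence of variable $i$ has pair $(i,i)$. A positive occurrence *holds* if its node is late, and a negative one holds if its node is early.

If an occurrence holds, the program goes to the next clause, or accepts after the last clause. Otherwise it tries the next literal of the clause, or rejects if there is none. Build the field of this program.

*The locks.* For $\ell=1,2$, add four new aisles south and west of the field:

- a westbound row $H_\ell$ and the eastbound row $J_\ell$ immediately north of it;
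- a northbound column $D_\ell$ and the southbound column $C_\ell$ immediately east of it.

The short segment $b_\ell$ lies on $H_\ell$ between these columns and starts full. Its feeders are $u_\ell$ on $H_\ell$ and $u'_\ell$ on $C_\ell$. Let $v_\ell$ be the segment of $D_\ell$ from $H_\ell$ to $J_\ell$. The rules are
$$H_\ell\to D_\ell:1,2,\qquad C_\ell\to H_\ell:1,\qquad D_\ell\to J_\ell:2.$$

*The lanes.* Enclose all crossings of the named aisles in a rectangle. A *lane* $U\Rightarrow V$ joins the part of $U$ leaving the rectangle to the part of $V$ entering it. We use the lanes
$$D_1\Rightarrow X_1\Rightarrow\dots\Rightarrow X_m,\qquad J_1\Rightarrow Y_1\Rightarrow\dots\Rightarrow Y_m,$$
$$H_1\Rightarrow H_1,\quad H_2\Rightarrow H_2,\quad D_2\Rightarrow C_1,\quad J_2\Rightarrow T_1,\quad R\Rightarrow C_2.$$

To lay them, surround the rectangle with nested directed rectangles on new aisles, one per lane. A lane follows $U$ to its own rectangle, follows that to the incoming part of $V$, and turns inward. At each corner AGV 1 turns. No outgoing or incoming part is used twice, so the lanes share no segments.

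Finally, let every AGV that would enter $b_\ell$, except the heads of $u_\ell$ and $u'_\ell$, turn south into $C_\ell$ and drive to the exit. Then $q=4$, and each route has at most two turns.

Let *walk 1* run from $v_1$ through $X_1,\dots,X_m$ to an exit. Let *walk 2* run from $v_1$ through $J_1,Y_1,\dots,Y_m$ to an exit.

*A satisfying assignment clears the floor.* Advance both walks, pausing between rows. For $i=m,\dots,1$, sweep $Y_i$ before $X_i$ if variable $i$ is true, and in the other order if it is false. Finish with the two departures from $v_1$.

Once $v_\ell$ has two free places, lock $\ell$ can be *released* as follows. Move the occupant of $b_\ell$ and then the head of $u_\ell$ into $v_\ell$. Advance the path that leads from the end of $b_\ell$ through $H_\ell\Rightarrow H_\ell$ to $u_\ell$. Then move the head of $u'_\ell$ through $b_\ell$.

Release lock 1 and advance the path from $v_2$ to $u'_1$. The new chain from $v_2$ passes through $J_2$ and $T_1$, and reaches an exit by Lemma 1. Advance it and release lock 2.

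No AGV now occupies or needs a short segment. The only remaining turns into westbound rows lead into $R$ or lie on $R\Rightarrow C_2$. From them the chain follows $C_2$ to an exit. The state is therefore safe, and it is clearable by [1, Thm. 2(i)].

*A clearing sequence gives a satisfying assignment.* Fix such a sequence. Write $(s,t)$ for the $t$-th departure from $s$, and $<$ for order in time. All internal segments start full, which gives two facts.

- (P1) The $t$-th arrival in an internal segment $s$ follows $(s,t)$.
- (P2) If the initial chain from $s$ reaches another internal segment $s'$, then $(s',1)<(s,1)$.

*Step 1: the locks.* Until the head of $u_\ell$ leaves, the path from the end of $b_\ell$ through $H_\ell\Rightarrow H_\ell$ to $u_\ell$ is unchanged, by (P2). An entry from $u'_\ell$ into $b_\ell$ during that time would close a full wait cycle. So both the occupant of $b_\ell$ and the head of $u_\ell$ reach $v_\ell$ before $(u'_\ell,1)$. By (P1), and by (P2) along $D_2\Rightarrow C_1$,
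$$(v_1,2)<(u'_1,1)<(v_2,1)<(v_2,2)<(u'_2,1).\tag{1}$$

*Step 2: consistent labels.* For $s=x_k$ or $y_k$, let $a(s)$ be the first arrival from the row and $c(s)$ the first arrival from the column. Both are made by original heads of the feeders. Label $k$ early if $a(x_k)<c(x_k)$, and late otherwise.

The second AGV of $x_k$ and the second AGV of $y_k$ turn along the ring. Hence (P1) and (P2) give
$$c(y_k)<(x_k,2),\qquad c(x_k)<(y_k,2).\tag{2}$$

Suppose nodes $k'<k$ belong to the same variable, with $k'$ early and $k$ late. Write $x,y$ for the segments of $k$, and $x',y'$ for those of $k'$. Since $k$ is late, (P1) gives $(x,2)<a(x)$. Using (P2) along the two rows,
$$a(y')<(y,1)<c(y)<(x,2)<a(x)<(x',1)<c(x')<(y',2).$$
Thus $a(y')$ is the first arrival in $y'$, and so $(y',2)<c(y')$. Since $k'$ is early, also $(x',2)<c(x')$. With (2),
$$c(x')<(y',2)<c(y')<(x',2)<c(x'),$$
which is impossible. Negative occurrences precede positive ones, so no variable has both a negative and a positive occurrence that hold.

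*Step 3: the program accepts.* Suppose it rejects these labels. Let *walk 3* run from $v_2$ through $J_2$ to $T_1$, traverse the switches as in Lemma 1 for these labels, and follow $R\Rightarrow C_2$ into $u'_2$.

Take walks 1–3 together with $B-1$ laps of every ring. For $s\notin\{v_1,v_2\}$, let $f(s)$ be the number of their steps that leave $s$. The first $f(s)$ departures from $s$ have the same targets as these steps, counted with multiplicity:

- From $x_k$, one AGV goes straight and $B-1$ follow the ring. The next is the first arrival, which goes in the direction given by the label.
- From $y_k$, one goes straight and $B-1$ follow the ring.
- From any other ring segment, $B-1$ follow the ring. The next follows walk 3 if that walk uses the segment.
- On $X_{i_k}$ between $N_k$ and $N'_k$, the first follows walk 1. The second follows walk 3 if that walk uses the segment.
- Every other segment is left at most once, in the direction of its initial wish.

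Let $M$ consist of these departures together with $(v_1,1)$, $(v_1,2)$ and $(v_2,2)$. Every $s\notin\{v_1,v_2\}$ receives at least $f(s)$ arrivals from $M$.

If the last move of $M$ left such a segment $s$, it would be $(s,f(s))$ and would follow $f(s)$ arrivals in $s$. This contradicts (P1). So the last move of $M$ leaves $v_1$ or $v_2$, and by (1) all of $M$ precedes $(u'_2,1)$. But $M$ contains an arrival in $u'_2$, again contradicting (P1).

The program therefore accepts, so every clause has an occurrence that holds. By Step 2 these occurrences extend to a satisfying assignment. ∎
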